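# States versus Retraining Time in Differentially Private Saturating Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chi et al. synthesize probabilistic saturating counters with a pure differential privacy (DP) guarantee, assuming that the attacker's priming ends in a strong state. We show that their counter has no pure DP guarantee once the priming is executed, and we study what any counter can achieve. Consider a counter with $2d+2$ states that is $\varepsilon$-DP from every state. It runs on independent branch outcomes that follow an unknown majority direction with probability $t=1-s>1/2$, and it has retraining cost $L\ge1$. We prove that, up to a factor polynomial in $1+\beta L$, its long-run rate of predicting against the majority is at least

$$\Big(\frac{d+s^2\beta L}{d+t^2\beta L}\Big)^{d},\qquad\text{where }\beta=\frac{e^\varepsilon-1}{t+se^\varepsilon}.$$

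An explicit counter attains this quantity, up to such a factor, whenever it is at most $e^{-\varepsilon d-4}$. On constant branches, the lower bound keeps its exponential rate against attackers who see only predictions, and even against the original Prime+Probe attack with its priming executed.

## 1 Introduction

A branch predictor keeps a few bits for each branch, usually as a saturating counter. An attacker who shares the counter with a victim can set it, let the victim run, and recover the victim's branch direction from the mispredictions that follow. Zhao et al. [2] randomized the updates to weaken this Prime+Probe attack. Chi et al. [1] analyzed the resulting probabilistic saturating counters (PSCs) with differential privacy. They add a defense parameter, prove pure DP for a counter that is in its strongly taken state, and optimize the parameter within their family. In that analysis, privacy depends on neither the width nor the speed of the counter. Adaptive and repeated attacks are left open.

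In this paper we optimize over all probabilistic Moore machines, and we find that width and speed govern the answer. Let a branch follow its majority direction with probability $t=1-s$. We ask that, from any state, the expected number of the next $J$ predictions that oppose the majority be at most $L+\eta J$. Our *synthesis problem* is to minimize $\eta$, given the retraining cost $L$, the privacy budget $\varepsilon$ and $2d+2$ states. Its solution is described by the exponent

$$E(d,L)=d\ln\frac{d+t^2\beta L}{d+s^2\beta L},\qquad \beta=\frac{e^\varepsilon-1}{t+se^\varepsilon}.\tag{1}$$

Our contributions are the following.

1. We show that the enhanced PSC of [1] is not $\varepsilon$-DP for any $\varepsilon$ when the priming phase is executed (Prop. 1).
2. We construct *ladder counters*, which are $\varepsilon$-DP from every state. Their guarantee therefore covers adaptive attacks and composes over repeated ones (Thms. 1 and 2).
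3. We prove that no counter that is $\varepsilon$-DP from every state has $\eta$ below $e^{-E(d,L)}$, and that ladder counters attain this value when $E(d,L)\ge\varepsilon d+4$. Both statements hold up to factors polynomial in $1+\beta L$ (Thm. 3). This gives the asymptotically exact retraining cost in that range (Cor. 1).
4. We prove lower bounds against weaker attackers, with the same exponential rate on constant branches (Thm. 4). For example, for $\varepsilon\le3$, the best 2-bit counter with an $\varepsilon$-DP prediction sequence has $\eta=\Theta(1/(1+\varepsilon L))$ on constant branches (Cor. 2).

*Related work.* Hellman and Cover [3] showed that an $N$-state machine that distinguishes the biases $t$ and $s$ has average long-run error at least $1/(1+(t/s)^{N-1})$, and that this is the infimum. Their machines need not be private or fast. Finite sample sizes are studied in [4], and [5] surveys the area. Private testing [6] and private change detection [7, 8] measure time but do not limit the number of states. Space lower bounds for other private tasks appear in [9]. We know of no earlier bound that combines states, retraining cost and privacy.

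Several of our ideas have precedents. A ladder counter resembles a quantized CUSUM statistic with a noisy threshold, as in [8]. Ordering states by a likelihood goes back to [3]. The case $\omega=0$ of our Lemma 3 is a potential-function form of the extremality of the Erlang law among absorption times [10, 11]. A related extremal property of uniform biased walks is proved in [12]. Our proofs do not rely on these results.

## 2 Preliminaries

### 2.1 Counters and retraining cost

A *counter* is a finite probabilistic Moore machine with inputs and outputs in $\{\mathrm T,\mathrm{NT}\}$ (taken and not taken). It has an initial distribution $\iota$ and stochastic matrices $P_{\mathrm T}$ and $P_{\mathrm{NT}}$. Its states split into a set $A$ that predicts T and a set $B$ that predicts NT. Distributions are row vectors, functions are column vectors, and inequalities between functions are pointwise.

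Fix $t\in(1/2,1]$ and $s=1-t$. Branch outcomes are independent and equal the majority direction with probability $t$. The case $t=1$ is a *constant branch*. The two possible majorities give the transition matrices

$$M_A=tP_{\mathrm T}+sP_{\mathrm{NT}},\qquad M_B=sP_{\mathrm T}+tP_{\mathrm{NT}}.$$

**Definition 1.** A counter is *$(\eta,L)$-accurate* if, for every $J\ge1$,

$$\sum_{j=0}^{J-1}M_A^j\mathbf 1_B\le L+\eta J\qquad\text{and}\qquad\sum_{j=0}^{J-1}M_B^j\mathbf 1_A\le L+\eta J.$$

The stationary misprediction rate is then at most $s+(t-s)\eta$, where $s$ is unavoidable. The *retraining cost* $L$ is paid again whenever the majority changes.

### 2.2 Attacks and differential privacy

Fix $\varepsilon>0$. The *transcript* of a run on $J$ inputs lists the predictions of its $J+1$ states. A counter is *private from $\mu$* if, for runs started from the distribution $\mu$, changing one input multiplies the probability of any transcript by at most $e^\varepsilon$. This is DP under continual observation [13].

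In the *Prime+Probe attack* [1, Alg. 1], the attacker inputs T for $J$ steps and the victim supplies one input $v$. The attacker then inputs NT repeatedly. The output is the number of mispredictions before the first correct prediction, truncated at $J+1$.

**Definition 2.** A counter is

- *strongly private* if it is private from every state;
- *weakly private* if it is private from $\iota$;
- *Prime+Probe private* if, starting from $\iota$ and for all sufficiently large $J$, changing $v$ multiplies the probability of any output of the attack by at most $e^\varepsilon$.

Each notion implies the next. Strong privacy lets the attacker know the state before the victim runs, as in [1], but does not prescribe that state.

The first two notions cover adaptive attackers, because the attacker's coins and the transcript determine the attacker's inputs. Changing $R$ victim inputs one at a time gives the budget $R\varepsilon$ for $R$ repeated attacks.

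### 2.3 The exponent

With $\beta$ as in (1), put $\sigma=(t-s)\beta=(t^2-s^2)\beta$ and $\Lambda=1+\sigma L$. Since $1-s\beta=1/(t+se^\varepsilon)$, we have

$$\frac{1+t\beta}{1-s\beta}=e^\varepsilon,\qquad \sigma\le\beta\le e^\varepsilon-1,\qquad s\beta\le1-e^{-\varepsilon}.\tag{2}$$

For $\alpha>\omega\ge0$, let $E_{\alpha,\omega}(n,D)=n\ln\frac{n+\alpha D}{n+\omega D}$, with value $0$ at $n=0$. The function $\ln\frac{1+\alpha x}{1+\omega x}$ vanishes at $0$ and has the positive decreasing derivative $\frac{\alpha-\omega}{(1+\alpha x)(1+\omega x)}$. Hence $E_{\alpha,\omega}$ is concave and nondecreasing in each argument, and its slope in $D$ is at most $\alpha-\omega$. For $E=E_{t^2\beta,\,s^2\beta}$, this gives

$$E(d,L)\le\sigma L,\qquad E(d+1,L)\le E(d,L)+E(1,L)\le E(d,L)+\ln\Lambda.\tag{3}$$

## 3 Security Analysis of the Enhanced PSC

The enhanced 2-bit PSC of [1] has parameters $m\in(0,1]$ and $p\in(0,1)$. Its states ST and WT predict T. On input T, it moves from ST to WT with probability $mp$ and from WT to ST with probability $m$, and otherwise stays where it is. On input NT, it moves from WT to a state predicting NT with probability $m$. It cannot do so from ST.

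**Proposition 1.** *Start the enhanced PSC in ST and run the attack with $J\ge1$ priming steps. The output $0$ is impossible if $v=\mathrm T$. If $v=\mathrm{NT}$, it has probability*

$$\frac{mp}{1+p}\Big(1-(1-m-mp)^J\Big)>0.$$

*Proof.* During priming, the counter is a two-state chain on $\{\mathrm{ST},\mathrm{WT}\}$. It ends in WT with probability $\frac p{1+p}(1-(1-m-mp)^J)$. The output is $0$ exactly when the victim's step leaves these two states. This requires state WT and input NT, and then has probability $m$. ∎

For the recommended parameters $(m,p)=(0.5,0.1)$, a not-taken branch is revealed with certainty in about one attack out of 22. This does not contradict [1, Thm. 1], which assumes that the counter is in ST. It shows that the defense itself prevents priming from establishing that assumption. All three notions of Def. 2 account for the states that priming actually reaches.

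## 4 Ladder Counters and Optimal Parameter Synthesis

### 4.1 The ladder counter

Choose an integer $d\ge1$ and $x>0$ such that $\theta=\frac{1+t^2x}{1+s^2x}\ge e^\varepsilon$. Define

$$\zeta=1-\frac1\theta,\qquad a=\frac{t\beta}{\theta-1},\qquad b=\frac{s\beta}{\zeta},\qquad f_j=\frac{\sigma\,\theta^{j-d}}{2(\theta-1)}\quad(0\le j\le d).$$

By (2), $a\le1$, $b\le1$ and $f_j\le1/2$.

A state of the ladder counter is a pair $(o,j)$ of a prediction $o$ and a *level* $j\in\{0,\dots,d\}$. Write $j^+=\min(j+1,d)$ and $j^-=\max(j-1,0)$. Each transition has two stages.

1. **Update.** After a misprediction, move to level $j^+$ with probability $a$. After a correct prediction, move to level $j^-$ with probability $b$.
2. **Noise.** Let $j$ be the new level. With probability $\zeta f_j$, *flip*: reverse the prediction and go to level $0$. With probability $f_j$, move to level $j^-$. Otherwise stay.

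**Theorem 1.** *The ladder counter is strongly private.*

The proof is in Appendix A. Intuitively, one level changes the likelihood of any future transcript by a factor of at most $\theta$, and $a$ and $b$ dilute this factor to $e^\varepsilon$. The downward noise prevents a long absence of flips from revealing a low level.

### 4.2 Bounding the misprediction rate

**Theorem 2.** *The ladder counter is $(\eta_0,L_0)$-accurate, where*

$$L_0=\frac{dx}{\beta}+\frac{4(1+t^2x)}{\sigma},\qquad \eta_0=\frac{\sigma L_0\,(1+d\zeta)}{2\,\theta^{d+1}}.$$

The proof is also in Appendix A. While the prediction opposes the majority, the updates raise the level at speed $ta-sb=\beta/x$. While it agrees, level $j$ has long-run probability at most $\theta^{-j}$.

### 4.3 The optimal trade-off

Our main result is that no other transition structure has a better exponent.

**Theorem 3.** *Let $d\ge1$ be an integer and $L\ge1$.*

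*(a) Every strongly private $(\eta,L)$-accurate counter with at most $2d+2$ states satisfies*

$$\eta\ \ge\ \frac{e^{-E(d,L)}}{650\,\Lambda^4}.$$

*(b) If $E(d,L)\ge\varepsilon d+4$, some ladder counter with $2d+2$ states is $(\eta,L)$-accurate with*

$$\eta\ \le\ 28\,\Lambda^2\,e^{-E(d,L)}.$$

*For $t=1$, the factor $\Lambda^2$ in (b) can be replaced by $(d+4)^2$.*

*Proof.* Part (a) is proved in Appendix B. For (b), (3) gives $\sigma L>4$, so we can choose $x>0$ with $L_0=L$.

At the point $dx/\beta$, the concave function $E(d,\cdot)$ has value $d\ln\theta$ and slope at most $\sigma/(1+t^2x)$. Therefore

$$E(d,L)-4\le d\ln\theta\le E(d,L).$$

In particular $\theta\ge e^\varepsilon$, so the counter is defined. Also $1+d\zeta\le1+d\ln\theta\le\Lambda$. Thm. 2 and $e^4/2<28$ give the bound. For $t=1$ we have $\theta=1+x$, and we use instead $\sigma L_0/\theta\le d+4$ and $\zeta\le1$. ∎

The condition in (b) says roughly that the counter has no more levels than it can climb in $L$ steps. Under this condition, the theorem determines the optimal $\ln(1/\eta)$ asymptotically whenever $E(d,L)/\ln(1+\Lambda)\to\infty$.

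**Corollary 1.** *Fix $t$, $\varepsilon$ and $\theta>e^\varepsilon$ with $\theta s^2<t^2$. As $d\to\infty$, the infimum of the retraining costs of strongly private counters with $2d+2$ states and $\eta=\theta^{-d}$ is*

$$(1+o(1))\,\frac{d\,(\theta-1)}{\beta\,(t^2-\theta s^2)}.$$

*Proof.* For $L=\ell d$, the ratio $E(d,L)/d$ is a continuous, strictly increasing function of $\ell$ alone. It equals $\ln\theta$ at $\ell=(\theta-1)/(\beta(t^2-\theta s^2))$. Since $\Lambda=O(d)$, part (a) excludes every smaller $\ell$ for large $d$, and part (b) admits every larger one. ∎

For $t<1$, the cost per state diverges as $\theta$ approaches $(t/s)^2$, which is the Hellman–Cover rate. The formula thus gives the price in time of approaching their limit privately.

*Comparison with randomized response.* The baseline in [1] applies randomized response to each input. A constant branch then becomes a stream with odds $e^\varepsilon$. By [3], any $N$-state counter reading that stream has $\eta\ge1/(1+e^{\varepsilon(N-1)})$, so it needs $\Omega(\varepsilon^{-1}\log(1/\eta))$ states as $\eta\to0$.

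For $t=1$ and $\varepsilon\le\ln2$, a ladder counter with $x=1$ needs only $O(\log(1/\eta))$ states and has $L=O(\varepsilon^{-1}\log(1/\eta))$. For a concrete case, take 16 states and $e^\varepsilon=1.1$. Randomized response has $\eta>0.19$ at any retraining cost. Thm. 2 with $d=7$ and $x=4$ gives $\eta<0.00041$ with $L=480$.

### 4.4 Weaker attackers and k-bit counters

One might hope to do much better by hiding the state, or by defending against Prime+Probe only. On constant branches, neither improves the exponential rate.

**Theorem 4.** *Consider an $(\eta,L)$-accurate counter with $L\ge1$.*

*(a) If it is weakly private and has at most $2d+2$ states, where $d\ge1$, then*

$$\eta\ \ge\ \frac{1}{64\,e^\varepsilon(d+1)^2}\Big(1+\frac{\sigma L}d\Big)^{-d}.$$

*(b) If $t=1$, the counter is Prime+Probe private, and at most $n\ge1$ states predict T, then*

$$\eta\ \ge\ \frac{1-e^{-\varepsilon}}{64\,n^2}\Big(1+\frac{\sigma L}n\Big)^{-n}.$$

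The proof is in Appendix B. For $t=1$ we have $e^{E(d,L)}=(1+\sigma L/d)^d$. So in this case Cor. 1 also holds for weakly private counters, and for Prime+Probe private counters with $d+1$ states per prediction. Part (a) also identifies the exact power of $L$ for small counters.

**Corollary 2.** *Fix $k\ge2$ and let $t=1$, $\varepsilon\le3$ and $L\ge1$. Under either weak or strong privacy, the infimum of $\eta$ over $(\eta,L)$-accurate counters with $2^k$ states is*

$$\Theta\big((1+\varepsilon L)^{-(2^{k-1}-1)}\big),$$

*with constants depending only on $k$.*

*Proof.* Here $d=2^{k-1}-1$ and $\varepsilon\le\sigma\le7\varepsilon$. Combine Thm. 4(a) with Thm. 3(b). If the condition of the latter fails, then $\sigma L\le e^7d$, and a constant predictor with $\eta=1$ suffices. ∎

## 5 Conclusion

We determined the exponent that links privacy, width, retraining cost and stationary error for strongly private counters, in the range $E(d,L)\ge\varepsilon d+4$. The results concern a single counter with ideal random coins and independent branch outcomes. We have not evaluated ladder counters in a processor simulator.

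Two questions remain open. The first is the optimum outside that range. The second is whether weak privacy is cheaper than strong privacy for $t<1$. In the setting of Cor. 1, Thm. 4(a) limits any asymptotic saving in retraining cost to the factor $(t^2-s^2)/(t^2-\theta s^2)$.

## Appendix A. Analysis of the Ladder Counter

For a function $H$ on $\{0,\dots,d\}$, define

$$U_+H(j)=(1-a)H(j)+aH(j^+),\qquad U_-H(j)=(1-b)H(j)+bH(j^-),$$

$$FH(j)=\big(1-(1+\zeta)f_j\big)H(j)+f_jH(j^-).$$

These operators describe the two updates and the noise stage without a flip. All their coefficients are nonnegative.

*Proof of Theorem 1.* Let $\mathcal K$ be the convex cone of functions $H\ge0$ with

$$\frac{H(j)}{1+\zeta}\le H(j+1)\le\theta H(j)\qquad(0\le j<d).$$

The maps $j\mapsto j^\pm$ send consecutive levels to consecutive or equal levels. Hence $U_+$ and $U_-$ preserve $\mathcal K$.

For $H\in\mathcal K$ we have $H(j)/\theta\le H(j^-)\le(1+\zeta)H(j)$. Using $1+\zeta-1/\theta=2\zeta$, we obtain for $j<d$

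$$(1-2\zeta f_j)H(j)\le FH(j)\le H(j),$$

$$\frac{H(j)}{1+\zeta}\le FH(j+1)\le\theta(1-2\zeta f_{j+1})H(j).$$

Since $f_{j+1}\ge f_j$, the operator $F$ also preserves $\mathcal K$.

Fix inputs $v_1,\dots,v_J$ and a transcript $o_0,\dots,o_J$. We claim that the probability of the transcript from $(o_0,j)$, as a function of $j$, lies in $\mathcal K$. For $J=0$ this function is constant. For $J\ge1$, let $\tilde H\in\mathcal K$ be the function for $v_2,\dots,v_J$ and $o_1,\dots,o_J$. Put $H=F\tilde H$ if $o_1=o_0$, and $H(j)=\zeta f_j\tilde H(0)$ otherwise. Then $H\in\mathcal K$, and $H$ does not depend on $v_1$. The required function is $U_-H$ if $v_1=o_0$ and $U_+H$ otherwise, which proves the claim.

Since $a(\theta-1)=t\beta$, $b\zeta=s\beta$ and $1+\zeta\le\theta$, we have

$$(1-a+a/\theta)H\le U_+H\le(1+t\beta)H,\qquad(1-s\beta)H\le U_-H\le(1+s\beta)H.$$

By convexity, $1-a+a/\theta\ge1/(1-a+a\theta)=1/(1+t\beta)$. Also $1+s\beta\le1/(1-s\beta)$. So by (2), $U_+H$ and $U_-H$ are within a factor $e^\varepsilon$ of each other. This handles a change in the first input. For a later input, condition on the run up to that input. ∎

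*Proof of Theorem 2.* Let $v$ be the majority direction. From $\theta-1=\frac{(t-s)x}{1+s^2x}$ and $\zeta=\frac{(t-s)x}{1+t^2x}$ we get

$$ta-sb=\beta/x,\qquad tb=\theta sa,\qquad L_0=(d+4/\zeta)\,x/\beta.$$

*Leaving the wrong prediction.* While the prediction differs from $v$, the update operator is $U=tU_++sU_-$. Define

$$W(j)=d-j+\frac{\theta^{j-d}}{\theta-1}+\frac3\zeta\quad(-1\le j\le d+1),\qquad Z(j)=W(j)+2f_j\quad(0\le j\le d).$$

Then $W(j-1)-W(j)=1-\theta^{j-1-d}\in[0,1]$. In particular $W(d+1)=W(d)$ and $W(-1)\ge W(0)$, so ignoring saturation at the two ends can only increase $UW$. Therefore

$$UW(j)\le W(j)-\frac\beta x+\frac{\theta^{j-d}}{\theta-1}\big(ta(\theta-1)-sb\zeta\big)=Z(j)-\frac\beta x.$$

Moreover $Z(j^-)-Z(j)\le1$ and $\zeta Z\ge3$. Hence $FZ(j)\le Z(j)+f_j-3f_j=W(j)$.

It follows that $UFZ\le Z-\beta/x$. The expected time until a flip is $\sum_{i\ge0}(UF)^i\mathbf 1$, which is at most $(x/\beta)Z$. Since $Z\le d+\frac1{\theta-1}+\frac3\zeta+1=d+\frac4\zeta$, this time is at most $L_0$.

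*Leaving the right prediction.* Start in $(v,0)$. Let $Q_j$ be the current probability that the prediction is $v$ and the level is at least $j$. We claim that $Q_j\le\theta^{-j}$ after every stage. This is trivial for $j=0$ and $j=d+1$. For $1\le j\le d$, the noise stage cannot increase $Q_j$, and the update replaces $Q_j$ by

$$sa\,Q_{j-1}+(1-sa-tb)\,Q_j+tb\,Q_{j+1}.$$

This is at most $\theta^{-j}$ because $tb=\theta sa$, which proves the claim. So at each step, a flip away from $v$ has probability at most

$$\zeta f_0\Big(1+\sum_{j=1}^d(\theta^j-\theta^{j-1})\theta^{-j}\Big)=\zeta f_0(1+d\zeta)=\frac{\eta_0}{L_0}.$$

From any state, at most one period of wrong predictions precedes the first visit to $(v,0)$. In the $J$ steps after that visit, at most $J\eta_0/L_0$ such periods begin in expectation. Each period has expected length at most $L_0$, conditionally on the past. The expected total is thus at most $L_0+\eta_0J$. ∎

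## Appendix B. Proofs of the Lower Bounds

We rank the states by the probability of a future NT prediction. Accuracy forces this probability to be small at some state, and privacy limits how fast it can grow. A concave function fitted to its finitely many values turns these two facts into a bound on $L$.

Throughout, the counter is $(\eta,L)$-accurate with $L\ge1$ and $\eta\le1/2$. Thus $A$ and $B$ are nonempty, and every stationary distribution $\pi$ of $M_A$ has $\pi(B)\le\eta$.

For a stochastic matrix $M$ and $\rho>0$, define the stochastic matrix

$$R(M,\rho)=\rho\sum_{j\ge0}(1+\rho)^{-j-1}M^j=\rho\big((1+\rho)I-M\big)^{-1}.$$

Given $\rho$, set

$$1+\tau=(1+\sigma)(1+\rho),\qquad q=\tau/\rho,\qquad g=R(M_A,\rho)\mathbf 1_B,\qquad h=R(M_B,\tau)\mathbf 1_B.$$

Then

$$M_Ag=(1+\rho)g-\rho\mathbf 1_B,\qquad M_Bh=(1+\tau)h-\tau\mathbf 1_B.\tag{4}$$

By accuracy, $B$ is reachable under $M_B$ from every state, so $0<h\le1$.

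### B.1 Four lemmas

**Lemma 1.** *Let $0\le u\le e^\varepsilon w$ and $\bar u=su+tw$. Then $u=\bar u(1+t\xi)$ and $w=\bar u(1-s\xi)$ for some $\xi\le\beta$. In particular, $tu+sw\le(1+\sigma)\bar u$.*

*Proof.* If $w=0$, take $\xi=0$. Otherwise take $\xi=(u-w)/\bar u$, which gives both identities. The ratio $u/w=(1+t\xi)/(1-s\xi)$ increases with $\xi$, so (2) gives $\xi\le\beta$. ∎

**Lemma 2.** *If the counter is private from $\mu$, then $\mu h\le\frac q{1+\sigma}\,\mu g$.*

*Proof.* In $\mu M_B^j\mathbf 1_B$, replace the factors $M_B$ by $M_A$ one at a time. At each replacement, let $u$ and $w$ be the values obtained with $P_{\mathrm{NT}}$ and $P_{\mathrm T}$ in that position. Privacy gives $u\le e^\varepsilon w$. Lemma 1 therefore gives $\mu M_B^j\mathbf 1_B\le(1+\sigma)^j\mu M_A^j\mathbf 1_B$. Multiply by $\tau(1+\tau)^{-j-1}$ and sum over $j$. ∎

**Lemma 3.** *Let $\alpha>\omega\ge0$, $n\ge1$ and $0<z_0<\dots<z_n$. There is a concave nondecreasing function $\varphi$ on $[0,\infty)$, constant on $[z_n,\infty)$, with $\varphi(0)=0$ and $\varphi(z_0)=1/(\alpha-\omega)$, that has the following two properties.*

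*(i) For $0\le i<n$, its left slope $r_{i-1}$ and right slope $r_i$ at $z_i$ satisfy $z_i(\alpha r_i-\omega r_{i-1})=1$.*

*(ii) With $D=\varphi(z_n)-\varphi(z_0)$,*

$$z_n/z_0\le\big(1+\min\{\omega,\alpha-\omega\}D\big)\,e^{E_{\alpha,\omega}(n,D)}.$$

*Proof.* Set $x_0=0$ and define $x_1,\dots,x_n>0$ by

$$1+\alpha x_i=\frac{z_i}{z_{i-1}}(1+\omega x_{i-1}).$$

Give $\varphi$ the slope $r_i=\frac{1+\omega x_i}{(\alpha-\omega)z_i}$ on $[z_i,z_{i+1}]$, and the slope $r_{-1}=r_0$ on $[0,z_0]$. Then $r_{i-1}=\frac{1+\alpha x_i}{(\alpha-\omega)z_i}$ for $0\le i\le n$. This gives concavity and (i).

The increment of $\varphi$ on $[z_{i-1},z_i]$ is $(\alpha x_i-\omega x_{i-1})/(\alpha-\omega)$. Hence

$$D=\sum_{i=1}^nx_i+\frac{\omega x_n}{\alpha-\omega},\qquad \frac{z_n}{z_0}=(1+\omega x_n)\prod_{i=1}^n\frac{1+\alpha x_i}{1+\omega x_i}.$$

The first identity gives $\sum x_i\le D$ and $\omega x_n\le\min\{\omega,\alpha-\omega\}D$. Jensen's inequality, applied to the logarithm of the product, gives (ii). ∎

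**Lemma 4.** *Let $0<\kappa\le1$, $\eta\le\kappa^2/64$ and $\Phi,\gamma\ge0$. If a function $V$ satisfies $V\ge\Phi h$ and $M_BV\le V+\gamma\mathbf 1_A$, then $\Phi\le(1+\kappa)(\min V+\gamma L)$.*

*Proof.* Let $J=\lceil8L/\kappa\rceil\le9L/\kappa$. For $j<J$, accuracy gives

$$\Phi M_B^jh\le M_B^jV\le V+\gamma(L+\eta J)\le V+(1+\kappa/4)\gamma L.$$

The stochastic matrix $R(M_B,\tau)$ commutes with $M_B$. So accuracy also gives

$$\frac1J\sum_{j<J}M_B^jh\ge1-\eta-L/J\ge1-\kappa/4.$$

Average the first display over $j$ and use $\frac{1+\kappa/4}{1-\kappa/4}\le1+\kappa$. ∎

### B.2 Strong privacy

*Proof of Theorem 3(a).* By symmetry, assume $|A|\le d+1$. Set $\kappa=1/\Lambda$ and $\rho=\kappa/(4L)$. We may assume $\eta\le\kappa^2/64$, since otherwise the bound holds. As $1+\sigma\le\Lambda$, we have

$$q=1+\sigma+4\sigma L\Lambda\le4\Lambda^2.$$

Strong privacy gives $P_{\mathrm{NT}}\,g\le e^\varepsilon P_{\mathrm T}\,g$. With Lemma 2, it also gives $0<h\le qg$.

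A stationary distribution $\pi$ of $M_A$ has $\pi g=\pi(B)\le\eta$ and $\pi(A)\ge1/2$. Hence $z_0:=\min_Ag\le2\eta<1/q$. Let $z_0<\dots<z_{n-1}$ be the values of $g$ on $A$ that are below $1/q$, and put $z_n=1/q$. Then $1\le n\le d+1$.

Take $\varphi$ from Lemma 3 with $\alpha=t^2\beta$ and $\omega=s^2\beta$. Let $\Phi=\varphi(z_n)$ and $V=\varphi\circ g$. Concavity gives $V\ge\Phi\min(1,qg)\ge\Phi h$. We show that

$$M_BV\le V+(1+\rho\Phi)\mathbf 1_A.\tag{5}$$

*States with $g\ge1/q$.* Here $V=\Phi$ is maximal, so (5) holds.

*States of $B$ with $g<1/q$.* Here $\tau g<\rho$. Lemma 1 and (4) give

$$M_Bg\le(1+\sigma)M_Ag=(1+\tau)g-(1+\sigma)\rho\le g.$$

Jensen's inequality gives $M_BV\le V$.

*States of $A$ with $g=z_i$, $i<n$.* Let $u$ and $w$ be the values of $P_{\mathrm{NT}}\,g$ and $P_{\mathrm T}\,g$ at this state. By (4), $su+tw=(1+\rho)z_i$. Take $\xi\le\beta$ from Lemma 1. Concavity and $\varphi(0)=0$ give $\varphi((1+\rho)z)\le\varphi(z)+\rho\Phi$ for all $z\ge0$. Both $r_i$ and $r_{i-1}$ are supergradients of $\varphi$ at $z_i$. Therefore

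$$\begin{aligned}M_BV&\le t\varphi(u)+s\varphi(w)\\&\le\rho\Phi+t\,\varphi\big(z_i(1+t\xi)\big)+s\,\varphi\big(z_i(1-s\xi)\big)\\&\le\rho\Phi+\varphi(z_i)+\xi z_i\,(t^2r_i-s^2r_{i-1})\\&=\rho\Phi+V+\xi/\beta.\end{aligned}$$

This proves (5).

Since $\min V\le\varphi(z_0)=1/\sigma$, Lemma 4 gives

$$\Phi\le(1+\kappa)\big(1/\sigma+L+\kappa\Phi/4\big)\le(1+\kappa)\Lambda/\sigma+\kappa\Phi/2.$$

So $\sigma\Phi\le(1+\kappa)^2\Lambda\le\Lambda+3$, and $D=\Phi-1/\sigma\le L+3/\sigma$. Lemma 3(ii) and (3) now give

$$\frac1{2\eta q}\le\frac{z_n}{z_0}\le(\Lambda+3)\,e^{E(d+1,L)+3}\le4e^3\Lambda^2e^{E(d,L)}.$$

The claim follows from $q\le4\Lambda^2$ and $32e^3<650$. ∎

### B.3 Weaker attackers

For $0<\kappa\le1$, now choose $\rho=\kappa\sigma/(1+\sigma)$. Then $\tau=(1+\kappa)\sigma$ and $q=(1+\sigma)(1+1/\kappa)$. Put $Y=\kappa+(1+\kappa)^2\sigma L$. Since $1+\kappa Y\le(1+\kappa)^2(1+\kappa\sigma L)$, we have

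$$(1+\kappa Y)^{1/\kappa}\le e^2(1+\kappa\sigma L)^{1/\kappa}.\tag{6}$$

We read $(1+Y/n)^n$ as $1$ when $n=0$.

**Lemma 5.** *Let $\eta\le\kappa^2/64$ and $0<G\le1$. Suppose that $\psi\ge h$, that $M_B\psi\le(1+\tau\mathbf 1_A)\psi$, and that at most $n$ states of $A$ have $\psi<G$. Then $G\le(1+Y/n)^n\min_A\psi$.*

*Proof.* We may assume $\min_A\psi<G$. Apply Lemma 3 with $\alpha=\tau$ and $\omega=0$ to the values of $\psi$ on $A$ that are below $G$, followed by $G$. Let $\Phi=\varphi(G)$ and $V=\varphi\circ\psi$.

Then $V\ge\Phi\min(1,\psi/G)\ge\Phi h$. Jensen's inequality and Lemma 3(i) give $M_BV\le\varphi(M_B\psi)\le V+\mathbf 1_A$. Lemma 4 gives $\tau\Phi\le(1+\kappa)(1+\tau L)$, that is, $\tau D\le Y$. Now apply Lemma 3(ii). ∎

*Proof of Theorem 4(a).* Take $\kappa=1/d$. We may assume $\eta\le\kappa^2/64$. Write $R_\rho=R(M_A,\rho)$ and $R_\tau=R(M_A,\tau)$, and define the positive numbers

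$$\lambda_A=\max_Ah,\qquad\lambda_B=\max_BR_\tau\mathbf 1_A,\qquad\bar\lambda=\max_BR_\rho\mathbf 1_A.$$

Exchanging T and NT exchanges $\lambda_A$ and $\lambda_B$.

The resolvent identity reads $R_\rho=q^{-1}R_\tau+(1-q^{-1})R_\tau R_\rho$. Together with $R_\rho\mathbf 1_A\le\mathbf 1_A+\bar\lambda$, it gives $\bar\lambda\le\lambda_B+(1-q^{-1})\bar\lambda$. Hence $\bar\lambda\le q\lambda_B$.

The distributions from which the counter is private form a closed convex set. This set is preserved by $P_{\mathrm T}$, by $P_{\mathrm{NT}}$, and by conditioning on the current prediction. It therefore contains the Cesàro limit $\pi$ of $\iota M_A^j$, which is stationary for $M_A$, and also $\mu=\pi(\cdot\mid A)$.

Since $\pi R_\rho=\pi$, the flows between $A$ and $B$ under $R_\rho$ balance. So $\pi(A)\,\mu g\le\pi(B)\bar\lambda\le\eta q\lambda_B$. By Lemma 2,

$$\min_Ah\le\mu h\le\frac{2\eta q^2}{1+\sigma}\lambda_B\le2\eta\,e^\varepsilon(d+1)^2\lambda_B.$$

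By (4), Lemma 5 applies with $\psi=h$, $G=\lambda_A$ and $n=d_A:=|A|-1$. It gives

$$\lambda_A\le2\eta\,e^\varepsilon(d+1)^2\,(1+Y/d_A)^{d_A}\,\lambda_B.$$

Multiply this by the symmetric inequality, in which $d_B=|B|-1$, and cancel $\lambda_A\lambda_B$. We have $d_A+d_B\le2d$, and $n\ln(1+Y/n)$ is concave and nondecreasing in $n$. Taking square roots therefore gives

$$1\le2\eta\,e^\varepsilon(d+1)^2(1+Y/d)^d.$$

The claim follows from (6) and $2e^2<64$. ∎

*Proof of Theorem 4(b).* Here $M_A=P_{\mathrm T}$, $M_B=P_{\mathrm{NT}}$ and $1+\sigma=e^\varepsilon$. Take $\kappa=1/n$, so that $\rho=(1-e^{-\varepsilon})/n$. We may assume $\eta\le\kappa^2/64$.

Let $\pi$ be the Cesàro limit of $\iota P_{\mathrm T}^J$, and let $C\ge0$ be the hitting time of $B$ under $P_{\mathrm{NT}}$. Fix an output $c$ of the attack and take Cesàro limits over the priming length. For $v=\mathrm T$, the probability of $c$ tends to $\Pr_\pi[C=c]$. For $v=\mathrm{NT}$, its limit is at least $\Pr_\pi[C=c+1]$. Privacy therefore gives $\Pr_\pi[C=c+1]\le e^\varepsilon\Pr_\pi[C=c]$. Since $\Pr_\pi[C=0]=\pi(B)\le\eta$, we obtain $\Pr_\pi[C=c]\le\eta e^{\varepsilon c}$.

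Let $\psi=\mathbb E[(1+\tau)^{-C}]$, viewed as a function of the starting state. Then $h\le\psi\le1$, with $\psi=1$ on $B$ and $M_B\psi=(1+\tau)\psi$ on $A$. Moreover,

$$\min_A\psi\le\pi\psi\le\eta\sum_{c\ge0}(1+\rho)^{-c}\le\frac{2\eta}\rho.$$

Lemma 5 with $G=1$, together with (6), gives

$$1\le\frac{2e^2n\,\eta}{1-e^{-\varepsilon}}\Big(1+\frac{\sigma L}n\Big)^n,$$

which implies the claim. ∎
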